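# SHARP LIMITS TO RANDOM EFFECTS VARIABLE SELECTION WITH FIXED EFFECTS GUARANTEES IN GAUSSIAN PANELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock (2013) shows that Bridge estimators select the right variables in random and in fixed effects panels, provided one knows which model applies. This paper determines how far that proviso can be removed. We require exact selection in a Gaussian random effects benchmark. Under arbitrary fixed effects and covariates we require either no false inclusions or no false exclusions. The errors are Gaussian and the number of periods is fixed. There are $n$ within observations and $p=n^{q+o(1)}$ covariates, of which at most $k=n^{\kappa+o(1)}$ are relevant, with $\kappa<\min(1,q)$.

Up to $o(\sqrt{\log n})$, the threshold for $\sqrt n$ times the smallest nonzero coefficient is the larger of the ordinary random effects threshold and a floor. For false exclusions the floor is $\sqrt{2\log p}$. For false inclusions it is $\sqrt{2\log k}$ when $k\ll\sqrt{n/\log n}$, and $\max\{\sqrt{2\log k},\sqrt{2\log p}-\sqrt{\log n}\}$ when $k\gg\sqrt{n/\log n}$. We also find the curve joining these regimes when nonrandom covariates are allowed. The bounds are attained by reporting a model only if every leave-one-fold-out sample selects and confirms it.

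*Key words:* Panel data, variable selection, lower bounds, Hausman pretest, Marginal Bridge estimator.

*JEL codes:* C1, C23.

## 1. Introduction

A researcher who selects variables in a panel must first decide whether to use the variation between individuals. If the covariates move slowly, most of the information lies there. If the individual effects are correlated with the covariates, that information points to the wrong model. Kock (2013), extending Huang et al. (2008), treats the two cases separately. In each, under partial orthogonality and with $o(\sqrt{NT})$ relevant variables, the Marginal Bridge estimator discards all irrelevant variables and retains all relevant ones. The data are transformed differently in the two cases, and the choice is left to the user.

We ask whether one procedure can have the power of random effects selection while keeping either conclusion under fixed effects. For a single coefficient the known answers are discouraging. The Hausman (1978) pretest distorts subsequent inference (Guggenberger, 2010), and adapting to unknown bias is costly (Armstrong et al., 2025). Recent work studies confidence balls built from possibly biased auxiliary data (arXiv:2612.13856), and Belloni et al. (2016) treat high dimensional inference from within variation alone. In family based genetic studies, Van Steen et al. (2005) screen with between family information and test within families. We are not aware of sharp thresholds for the selection problem considered here.

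We find these thresholds for Gaussian errors, a fixed number of periods and polynomially many covariates. Power is measured at a benchmark with mutually independent Gaussian covariates. There, exact selection from within variation needs a standardized signal of $\sqrt{2\log p}+\sqrt{2\log k}$. The first term keeps irrelevant variables out and the second keeps relevant ones in. When within variation only has to confirm a model suggested by random effects, and $k\ll\sqrt{n/\log n}$, the terms change roles. Ruling out false inclusions costs $\sqrt{2\log k}$, and ruling out false exclusions costs $\sqrt{2\log p}$. For fixed $k$, the first guarantee is therefore free, while the second removes the entire gain from random effects.

The main lower bound concerns larger models. If $q>2$, the floor for false inclusions rises as $k$ passes through the scale $\sqrt{n/\log n}$. Many undetectable relevant variables can then jointly lend their effect to an irrelevant one. Square root sparsity, which enters Kock (2013) as a sufficient condition for one estimator, thus marks a transition for all procedures that offer this guarantee.

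The closest earlier result is that of Cai and Guo (2017). They show that confidence intervals for one coefficient have minimax length of order $n^{-1/2}+k\log p/n$ in sufficiently sparse regressions with unknown design covariance and error variance. We borrow their idea of many weak variables, each slightly correlated with the target. Their bound allows arbitrarily small coefficients and leaves the constants open. With a minimum signal strength, the linear growth in $k$ is replaced by a transition between two explicit constants.

Our indistinguishability calculation is the truncation argument for sparse mixtures of Ingster (1997); see also Donoho and Jin (2004). The matching procedure uses the intersection-union principle of Berger (1982). Its requirement of agreement across subsamples is related to stability selection (Meinshausen and Bühlmann, 2010), and its validity rests on an inequality of Finner (1992).

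Section 2 describes the models. Section 3 gives the lower bounds and Section 4 a procedure that attains them. Section 5 evaluates the thresholds in an example, Section 6 concludes, and Section 7 holds the proofs.

## 2. Setup and assumptions

The observations follow

$$\tilde y_{it}=\tilde x_{it}'\beta+c_i+\tilde\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$

with $\beta\in\mathbf R^p$, $T\ge2$ fixed and $N\to\infty$. Rotate each individual's observations by the orthogonal matrix whose first $T-1$ rows form the forward orthogonal deviations and whose last row is $T^{-1/2}(1,\dots,1)$. This gives

$$y_{it}=x_{it}'\beta+\epsilon_{it}\quad(t<T),\qquad y_{iT}=x_{iT}'\beta+\sqrt T\,c_i+\epsilon_{iT}.$$

The first equations are the *within* data and the last is the *between* data. Stack the $n=N(T-1)$ within observations as $Y=X\beta+\epsilon$, and let $x_l$ be column $l$ of $X$. Put $L=\sqrt{2\log n}$ and $S(\beta)=\{j:\beta_j\neq0\}$. For a signal strength $s>0$ define

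$$\Theta(s)=\{\beta:\ |S(\beta)|\le k,\ \ |\beta_j|\ge sL/\sqrt n\ \text{ for all }j\in S(\beta)\}.$$

Throughout, $k\geq 1$ and

(A1) $\log p/\log n\to q<\infty$ and $\log k/\log n\to\kappa$, where $0\le\kappa<\min(1,q)$.

(A2) $kL/\sqrt n\to\tau\in[0,\infty]$.

Assumption (A1) allows any polynomial number of covariates, and $k$ may be fixed or much larger than $\sqrt n$. In (A2), $L/\sqrt n$ is the order of the largest sample correlation between independent covariates. Hence $\tau$ measures how much spurious correlation $k$ variables can accumulate. Note that $\tau>0$ implies $\kappa\ge1/2$.

**2.1. Fixed Effects.** Let $\mathcal F(s)$ be the set of laws with $\beta\in\Theta(s)$ that satisfy

(FE1) The triples $(\tilde X_i,c_i,\tilde\epsilon_i)$, $i=1,\dots,N$, are independent.

(FE2) For some $\sigma>0$, each $\tilde\epsilon_i$ is $N(0,\sigma^2I_T)$ and independent of $(\tilde X_i,c_i)$.

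The covariates, the effects and $\sigma$ are otherwise unrestricted and may change with $N$. The class contains both randomly sampled covariates, as in Kock (2013), and nonrandom ones, as in Huang et al. (2008).

**2.2. Random Effects.** The benchmark adds

(RE1) $\sigma=1$ and $\tilde x_{it}=a_i+v_{it}$, where the $a_i\sim N(0,\sigma_a^2I_p)$ and $v_{it}\sim N(0,I_p)$ are all independent.

(RE2) $c_i\sim N(0,\sigma_c^2)$ is independent of $\tilde X_i$.

The constants $\sigma_a$ and $\sigma_c$ are fixed and known. Let $\mathcal G(s)$ be the subset of $\mathcal F(s)$ satisfying (RE1), and $\mathcal R(s)$ the subset satisfying both assumptions.

The GLS transform divides the between equation by $(1+T\sigma_c^2)^{1/2}$. Under $\mathcal R(s)$ all errors are then standard normal, and the between covariates have variance $\nu=(1+T\sigma_a^2)/(1+T\sigma_c^2)$. The share of information that lies within individuals is

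$$w=\frac{T-1}{T-1+\nu}.$$

A selector $\hat S$ is a data dependent subset of $\{1,\dots,p\}$. It may use $k$, $s$ and the constants above. It is *exact* on a class of laws if $P(\hat S=S(\beta))\to1$ uniformly on that class. It *avoids false inclusions* if the same holds for $P(\hat S\subseteq S(\beta))$, and *avoids false exclusions* if it holds for $P(\hat S\supseteq S(\beta))$.

## 3. Lower bounds

We first record what can be done when the type of model is known. Set

$$s_{FE}=\sqrt q+\sqrt\kappa,\qquad s_{RE}=\sqrt w\,(\sqrt q+\sqrt\kappa).$$

**Proposition 1.** *Under (A1), a selector that is exact on $\mathcal R(s)$ exists if $s>s_{RE}$ and does not exist if $s<s_{RE}$. The same is true of $\mathcal G(s)$ with $s_{FE}$ in place of $s_{RE}$.*

This is a panel version of a known boundary; see Genovese et al. (2009) and Butucea et al. (2018). The selector in the proof applies marginal thresholding, as the Marginal Bridge does, after a pilot fit. That two step scheme is taken from Ndaoud and Tsybakov (2020).

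Below $s_{FE}$ one cannot avoid both kinds of error under fixed effects, so we consider them one at a time. Let $d=\sqrt q-\sqrt{1/2}$ and

$$g(s)=\max\Big\{mu:\ m\ge s,\ u\ge0,\ \big(m+\sqrt{1/2}\big)^2+u^2\le q\Big\},\tag{3.1}$$

where the maximum of the empty set is zero. The function $g$ is continuous and nonincreasing, and it is positive exactly when $s<d$. For $\tau<\infty$ let $s_*$ be the unique solution of

$$s_*=\sqrt\kappa+\tau g(s_*).\tag{3.2}$$

For $\tau=\infty$ let $s_*=\max(\sqrt\kappa,d)$. In all cases $\sqrt\kappa\le s_*<\sqrt q$.

**Theorem 1.** *Assume (A1)-(A2). For any selector, put $r_N=\sup_{\mathcal R(s)}P(\hat S\ne S(\beta))$.*

*(i) If $s<\sqrt q$, then*
$$\liminf_{N\to\infty}\Big[r_N+\sup_{\mathcal F(s)}P\big(\hat S\not\supseteq S(\beta)\big)\Big]\ge1.$$

*(ii) If $s<s_*$, then*
$$\liminf_{N\to\infty}\Big[r_N+\sup_{\mathcal F(s)}P\big(\hat S\not\subseteq S(\beta)\big)\Big]\ge1.$$

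*Part (i), and part (ii) when $\tau\in\{0,\infty\}$, remain true if $\mathcal F(s)$ is restricted to laws with i.i.d., jointly Gaussian individuals.*

Below these floors, a selector that is exact under random effects makes the corresponding error with probability tending to one along some sequence of fixed effects models. This applies whatever specification test precedes the selection. The Gaussian examples are mild: $\sigma\to1$, and all population correlations between within covariates are $O(L/\sqrt n)$.

Equation (3.2) can be read as follows, with coefficients and correlations measured in units of $L/\sqrt n$. The individual effects can make an irrelevant variable look relevant in the between data at no cost. In the within data its apparent coefficient may fall short by $\sqrt\kappa$, since the least fortunate of $k$ relevant variables does so too. The remainder must be omitted variable bias. About $\tau\sqrt n/L$ omitted variables, each with coefficient $m$ and sample correlation $u$ with the irrelevant variable, supply a bias of $\tau mu$. Roughly $n^{q-u^2}$ covariates have that correlation by chance. The omitted variables stay hidden among them if $m+\sqrt{1/2}<\sqrt{q-u^2}$, which is the constraint in (3.1).

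## 4. The certified selector

We first test a given model $S$ with $|S|\le k$, using only within data. Let $\hat\beta^S$ and $\hat e$ be the coefficients and residuals from regressing $Y$ on $X_S$. For $j\in S$ and $l\notin S$ define

$$z_l=\frac{x_l'\hat e}{L\sqrt n},\qquad u_{jl}=\frac{\sqrt n}{L}\big[(X_S'X_S)^{-1}X_S'x_l\big]_j .$$

Let $\delta=1/\log n$, let $\eta>0$ be a small constant, and put $D=\lceil1/(\eta\sqrt q)\rceil$. The model $S$ *passes* if

(C1) Every principal submatrix of $X'X/n$ of order at most $2k$ has its eigenvalues in $[1-\delta,1+\delta]$, and $\|\hat e\|^2/n$ lies in the same interval.

(C2) $|z_l|\le\sqrt q+\eta$ for all $l\notin S$.

(C3) $|\hat\beta^S_j|\ge(s-\sqrt\kappa-\eta)L/\sqrt n$ for all $j\in S$.

(C4) For every $j\in S$, all $|u_{jl}|$ are at most $\sqrt{2q}$, and fewer than $D$ indices $l\notin S$ have $z_l^2+u_{jl}^2>(\sqrt q+\eta)^2$.

Models with more than $k$ variables fail. Condition (C1) rejects samples that do not resemble the benchmark. Condition (C2) looks for a single omitted variable, and (C3) asks the within data to support each included one. Condition (C4) looks for a group of omitted variables that lend their effect to variable $j$.

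The model to be tested is chosen from the same data. Splitting the sample would weaken both the selection and the test. The next result lets each use almost all the observations.

**Theorem 2.** *Let $\mathcal D_1,\dots,\mathcal D_K$, $K\ge2$, be independent. For each $f$, let $\psi_f$ be a measurable function of $(\mathcal D_{f'})_{f'\ne f}$ with values in a finite set. If $P(\psi_f=S)\le\alpha$ for all $f$ and all $S$ in a subset $\mathcal W$, then*

$$P(\psi_1=\dots=\psi_K\in\mathcal W)\le\alpha^{1/(K-1)}.$$

The bound does not involve the number of wrong models or the way in which they are searched.

Now take any selector, called the base. The random effects Bridge and Marginal Bridge are possible choices. Form $K$ folds of $\lfloor N/K\rfloor$ individuals, dropping any remainder. On each of the $K$ samples that omit one fold, run the base and test its output. The test uses that sample's own $n$ and $L$, with $s$ replaced by $s_K=s(1-1/K)$. A model is *certified* if all $K$ runs select it and it passes all $K$ tests.

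**Theorem 3.** *Assume (A1)-(A2) and $s>s_*$. For every sufficiently large fixed $K$ there is an $\eta>0$ such that the following hold for every base.*

*(i) Uniformly on $\mathcal F(s)$, the probability of certifying a model that contains an irrelevant variable tends to zero.*

*(ii) If $s>\sqrt q$, then uniformly on $\mathcal F(s)$ the probability of certifying any model other than $S(\beta)$ tends to zero.*

*(iii) Uniformly on $\mathcal G(s)$, the probability that all $K$ runs select $S(\beta)$ and it is not certified tends to zero.*

Together with the lower bounds, this determines both thresholds.

**Corollary 1.** *Assume (A1)-(A2).*

*(i) A selector that is exact on $\mathcal R(s)$ and avoids false inclusions on $\mathcal F(s)$ exists if $s>\max(s_{RE},s_*)$. None exists if $s<\max(s_{RE},s_*)$.*

*(ii) A selector that is exact on $\mathcal R(s)$ and avoids false exclusions on $\mathcal F(s)$ exists if $s>\max(s_{RE},\sqrt q)$. None exists if $s<\max(s_{RE},\sqrt q)$.*

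On $\mathcal R(s)$, GLS on the selected variables equals the random effects oracle estimator with probability tending to one. The guarantees on $\mathcal F(s)$ concern only the selected set. They do not make the GLS coefficients valid there.

When $\tau=0$ we have $s_*=\sqrt\kappa$. Protection against false inclusions then leaves the threshold at $s_{RE}$ exactly when $w\ge\kappa/(\sqrt q+\sqrt\kappa)^2$. This always holds if at least a quarter of the information is within individuals. Protection against false exclusions leaves the threshold unchanged exactly when $w\ge q/(\sqrt q+\sqrt\kappa)^2$, which never holds if $w\le1/4$.

The eigenvalue check in (C1) is combinatorial. It may be omitted over any class of designs on which it holds in each subsample with probability tending uniformly to one. The rest of the test needs only least squares.

## 5. A numerical illustration

Let $T=2$, $\sigma_a^2=13$ and $\sigma_c^2=1$, so that $w=0.1$, and let $q=4$. Table 1 evaluates the formulas above.

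| $k$ | $\tau$ | Random effects alone | Also no false inclusions | Also no false exclusions | Exact under fixed effects |
|---|---|---|---|---|---|
| fixed | 0 | 0.63 | 0.63 | 2.00 | 2.00 |
| $\sqrt n/\log n$ | 0 | 0.86 | 0.86 | 2.00 | 2.71 |
| $\sqrt n/(2L)$ | 1/2 | 0.86 | 1.14 | 2.00 | 2.71 |
| $\sqrt n$ | $\infty$ | 0.86 | 1.29 | 2.00 | 2.71 |

*Table 1. Asymptotic thresholds for $s$. The last column refers to $\mathcal G(s)$.*

The last three rows differ only by logarithmic factors in $k$, and they are identical for a researcher who knows the type of model. Yet protection against false inclusions is free in the first of them and raises the required signal by about one half in the last.

## 6. Conclusions

The two conclusions of the Marginal Bridge theorem have different prices once the random effects assumption is in doubt. For Gaussian errors, fixed $T$ and the benchmark of Section 2.2, we have found both prices to first order. For false inclusions the answer changes at the sparsity $\sqrt{n/\log n}$ when $q>2$.

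For $0<\tau<\infty$ our lower bound uses nonrandom covariates. The upper bound still applies to identically distributed individuals, but we have not determined the constant for that subclass in this window. Benchmarks with correlated covariates also remain open.

## 7. Appendix

We use $1-\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, and $e^{-x^2L^2/2}=n^{-x^2}$. The maximum of $n^{\mu+o(1)}$ independent standard normal variables is $(\sqrt\mu+o_p(1))L$.

The singular values of an $r\times m$ standard normal matrix, $m\le r$, lie within $\sqrt m+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=\delta\sqrt r/6$ and a union bound over at most $p^{2k}$ supports. Since $\kappa<1$, an $r\times p$ standard normal matrix $Z$ with $r\ge n/\log^2n$ satisfies

$$(1-\delta)r\|\Delta\|^2\le\|Z\Delta\|^2\le(1+\delta)r\|\Delta\|^2\quad\text{for all $2k$-sparse }\Delta\tag{7.1}$$

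with probability tending to one.

*Proof of Proposition 1.* Stars denote the GLS transformed sample. We apply (7.1) separately to its within and between rows.

Let $s>s_{RE}$. On the first $N_0=\lceil N/\log N\rceil$ individuals, let $\tilde\beta$ minimize the sum of squares over $k$-sparse vectors. With $\Delta=\tilde\beta-\beta$,

$$\|X^*\Delta\|^2\le2\epsilon^{*\prime}X^*\Delta\le2\sqrt{2k}\,\|X^{*\prime}\epsilon^*\|_\infty\|\Delta\|.$$

Since $\|X^{*\prime}\epsilon^*\|_\infty=O_p(L\sqrt{N_0})$, (7.1) gives $\|\Delta\|^2=O_p(kL^2/N_0)=o_p(1)$, uniformly in $\beta$. On the remaining individuals compute

$$\check\beta_j=\tilde\beta_j+x_j^{*\prime}(Y^*-X^*\tilde\beta)/\|x_j^*\|^2 .$$

Given $\tilde\beta$ and $x_j^*$, the error $\check\beta_j-\beta_j$ is centered normal with variance at most $(1+(1+\nu)\|\Delta\|^2)/\|x_j^*\|^2$. This bound is $(1+o_p(1))w/n$ uniformly in $j$. Fix $\lambda\in(\sqrt q,\ s/\sqrt w-\sqrt\kappa)$ and select $j$ if $|\check\beta_j|>\lambda L\sqrt{w/n}$. The probability of an error is at most

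$$2p\,n^{-\lambda^2+o(1)}+2k\,n^{-(s/\sqrt w-\lambda)^2+o(1)}+o(1)\to0.$$

Let $s<s_{RE}$ and $b=sL/\sqrt n$. Draw $S$ uniformly among sets of size $k$ and put $\beta=b1_S$. The rule with the largest average probability of success picks the set $S'$ of size $k$ minimizing $\|Y^*-bX^*1_{S'}\|^2$. Given $\epsilon^*$, the variables $x_l^{*\prime}\epsilon^*$ are i.i.d. centered normal with variance $(1+o_p(1))n/w$. Let $j$ minimize them on $S$ and let $l$ maximize them outside $S$. Exchanging $j$ for $l$ changes the criterion by

$$b^2\|x_j^*-x_l^*\|^2-2b(x_l^*-x_j^*)'\epsilon^*=2bL\sqrt{n/w}\,\big(s/\sqrt w-\sqrt q-\sqrt\kappa+o_p(1)\big).$$

This is negative with probability tending to one, so the best average probability of success tends to zero.

For $\mathcal G(s)$, repeat both arguments with the within rows only, which amounts to $w=1$. For the lower bound choose $\sqrt Tc_i=-x_{iT}'\beta$, so that the between data carry no information. □

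**Lemma 1.** *Let $\log M/\log n\to\mu_1$ and $\log h/\log n\to\mu_2$, where $h\geq1$ and $\mu_1>4\mu_2$. Fix $0<r<\sqrt{\mu_1}-\sqrt{\mu_2}$. Let $\xi_1,\dots,\xi_M$ be independent standard normal vectors. Form $h$ disjoint blocks of $M_0=\lfloor M/h\rfloor$ indices, and draw $H$ by choosing one index uniformly and independently from each block. Add a fixed vector $\Delta$ to $\xi_l$ for $l\in H$. The total variation distance between the laws of the original and the modified array tends to zero, uniformly in the dimension and in $\|\Delta\|\le rL$.*

*Proof.* We may assume $\lambda=\|\Delta\|>0$. Put $Z_l=\Delta'\xi_l/\lambda$ and $\ell=\sqrt{\mu_1}L$. The likelihood ratio is

$$\Lambda=\prod_{\text{blocks}}\frac1{M_0}\sum_{l\in\text{block}}e^{\lambda Z_l-\lambda^2/2}.$$

Let $\Lambda'\le\Lambda$ be obtained by multiplying each summand by $1\{Z_l\le\ell\}$. Under the original law,

$$E\Lambda'=\Phi(\ell-\lambda)^h\ge1-h\,n^{-(\sqrt{\mu_1}-r)^2}\to1,\qquad \log E\Lambda'^2\le\frac h{M_0}e^{\lambda^2}\Phi(\ell-2\lambda).$$

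The factor $e^{\lambda^2}\Phi(\ell-2\lambda)$ is at most $e^{\ell^2/2-(\ell-\lambda)^2}$ if $2\lambda\ge\ell$, and at most $e^{\ell^2/4}$ otherwise. Since $h/M_0=n^{2\mu_2-\mu_1+o(1)}$,

$$\log E\Lambda'^2\le n^{2\mu_2+o(1)}\max\big\{n^{-2(\sqrt{\mu_1}-r)^2},\,n^{-\mu_1/2}\big\}\to0 .$$

Hence $E|\Lambda-1|\le E(\Lambda-\Lambda')+E|\Lambda'-1|\to0$. □

*Proof of Theorem 1.* Call two sequences of laws *close* if their total variation distance tends to zero. Put $b=sL/\sqrt n$. We compare a law $P_0\in\mathcal R(s)$, having coefficient vector $\beta^0$, with mixtures of fixed effects laws.

*Step 1: the between data.* Given any $\beta$ and $\sigma\le1$, set

$$\sqrt Tc_i=x_{iT}'(\beta^0-\beta)+\zeta_i,\qquad\zeta_i\sim N(0,\,1+T\sigma_c^2-\sigma^2),$$

with the $\zeta_i$ independent of each other and of the covariates and errors. Given the covariates, the between responses are then independent of the within responses and distributed as under $P_0$. We always use these effects, and we draw the between covariates as under $P_0$, independently of the within data.

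Only the within data remain to be compared. We describe them by $(X,e)$, where $e=Y-X\beta^0$. Under $P_0$, the vectors $e$ and $x_l=\xi_l$, $l\le p$, are independent $N(0,I_n)$. Below, columns that are not mentioned remain equal to $\xi_l$.

*Step 2: part (i).* Let $\beta^0=0$, fix $m\in(s,\sqrt q)$ and put $\theta=mL/\sqrt n$. For a given $l$ set $x_l=\xi_l+\theta e$. Then $e\mid X\sim N(\sigma^2\theta x_l,\sigma^2I_n)$ with $\sigma^{-2}=1+\theta^2$. For large $N$ we have $\sigma^2\theta\ge b$, so this is an i.i.d. Gaussian law in $\mathcal F(s)$ with support $\{l\}$.

Condition on $e$ and note that $\|\theta e\|=(m+o_p(1))L$. Lemma 1 with $(M,h)=(p,1)$ shows that the average of these laws over $l$ is close to $P_0$. The event $\hat S=\emptyset$ has probability at least $1-r_N$ under $P_0$ and is a false exclusion under each alternative. This proves (i).

*Step 3: parameters for part (ii).* If $s<\sqrt\kappa$, fix $v\in(s,\sqrt\kappa)$ and put $h=m=u=0$.

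Otherwise $\sqrt\kappa\le s<s_*$. Then $\tau>0$, $\kappa\ge1/2$, $s<d$ and $s<\sqrt\kappa+\tau g(s)$. We can therefore fix $v\in(0,\sqrt\kappa)$, $m>s$, $u>0$ and $\tau'\in(0,\tau)$ such that

$$\big(m+\sqrt{1/2}\big)^2+u^2<q,\qquad v+\tau'mu>s.\tag{7.2}$$

If $\tau=\infty$, take $m\in(s,d)$, then $u$ so small that $m^2+u^2<d^2$, and then $\tau'$ large. This choice satisfies (7.2). Put $h=\lfloor\tau'\sqrt n/L\rfloor$.

In both cases let $A=\{1,\dots,k-h\}$ and $\beta^0=b1_A$. Then $|A|=n^{\kappa+o(1)}$. For $\phi\in[0,1]$ define

$$(\theta_0,\rho,\theta)=(\phi v,\ \phi u,\ m)\,L/\sqrt n,\qquad\sigma^{-2}=1+\theta_0^2+h\theta^2 .$$

We have $h\theta=O(1)$, so $\sigma\to1$ uniformly in $\phi$. The quantity $\sigma^2(\theta_0+h\rho\theta)$ is zero at $\phi=0$ and exceeds $b$ at $\phi=1$ for large $N$. Choose $\phi$ so that

$$\sigma^2(\theta_0+h\rho\theta)=b.\tag{7.3}$$

For $j\in A$ and $H\subseteq A^c$ of size $h$, let

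$$\beta^{j,H}=b1_{A\setminus\{j\}}+\sigma^2\theta1_H .$$

This vector lies in $\Theta(s)$ for large $N$, and variable $j$ is irrelevant under it. The event $\hat S=A$ is thus a false inclusion under $\beta^{j,H}$, while it has probability at least $1-r_N$ under $P_0$. It suffices to find a mixture of laws in $\mathcal F(s)$ with coefficients of this form that is close to $P_0$.

Let $P_j$ be the law obtained by setting $x_j=\xi_j-\theta_0e$. Conditioning on $e$ and applying Lemma 1 with one shifted vector among $|A|$, we find that

$$|A|^{-1}\sum_{j\in A}P_j\ \text{ is close to }P_0.\tag{7.4}$$

*Step 4: random sampling.* Starting from $P_j$, set $x_l=\xi_l+\rho x_j+\theta e$ for $l\in H$. The vectors $x_j$ and $x_l-\rho x_j$, $l\in H$, are multiples of $e$ plus independent standard normal noise. Hence

$$e\mid X\sim N\Big(\sigma^2\Big[-\theta_0x_j+\theta\sum_{l\in H}(x_l-\rho x_j)\Big],\ \sigma^2I_n\Big).$$

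By (7.3) the mean equals $X(\beta^{j,H}-\beta^0)$. This is therefore an i.i.d. Gaussian law in $\mathcal F(s)$ with coefficient vector $\beta^{j,H}$. If $s<\sqrt\kappa$, then $h=0$ and (7.4) completes the proof. This covers $\tau=0$.

Suppose $s\geq\sqrt\kappa$ and $\tau=\infty$. Given $(e,X_A)$, the columns in $H$ are shifted by $\rho x_j+\theta e$, whose length is at most $(\sqrt{m^2+u^2}+o_p(1))L$. Since $d>s\ge\sqrt{1/2}$, we have $q>2$. Lemma 1 applies with $M=p-|A|$, $\mu_1=q$ and $\mu_2=1/2$. The mixture over $H$ is thus close to $P_j$, with a distance that does not depend on $j$. Now use (7.4).

*Step 5: $s\geq\sqrt\kappa$ and $0<\tau<\infty$.* Here $H$ is chosen among covariates that already have the required sample correlation. Start from $P_j$. Let $\omega=x_j/\|x_j\|$ and $\Pi=I_n-\omega\omega'$. The variables $\gamma_l=\omega'\xi_l$, $l\notin A$, are i.i.d. standard normal and independent of $(e,X_A)$.

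By (7.2) we can fix $q'<q-u^2$ with $m<\sqrt{q'}-\sqrt{1/2}$. Since $m>\sqrt{1/2}$, we have $q'>2$. As $\rho\|x_j\|\le(u+o_p(1))L$, the conditional probability that

$$0\le\gamma_l-\rho\|x_j\|\le1/L\tag{7.5}$$

is at least $n^{-u^2-o_p(1)}$. With probability tending to one, at least $M=\lceil n^{q'}\rceil$ indices therefore satisfy (7.5). Take the first $M$ of them. On the exceptional event take any $M$ indices outside $A$. Draw $H$ from these as in Lemma 1, and set $x_l=\xi_l+\theta\Pi e$ for $l\in H$.

Given $e$, $X_A$ and all $\gamma_l$, the vectors $\Pi\xi_l$, $l\notin A$, are independent and standard normal in $\omega^\perp$. The shift has length $(m+o_p(1))L$. By Lemma 1, the resulting law of the data is close to $P_j$.

It remains to compare this law with a mixture of fixed effects laws. Let $\sigma_0^{-2}=1+\theta_0^2$. Given $X_A$, the $\gamma_l$ and $H$, we have $e\sim N(-\sigma_0^2\theta_0x_j,\sigma_0^2I_n)$. The rest of $X$ carries information only about $\Pi e$. Given $(X,H)$, the two components of $e$ are thus independent, with

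$$\omega'e\sim N\big(-\sigma_0^2\theta_0\|x_j\|,\ \sigma_0^2\big),\qquad\Pi e\sim N\Big(\sigma^2\theta\sum_{l\in H}\Pi x_l,\ \sigma^2\Pi\Big).$$

Consider the law in $\mathcal F(s)$ with the covariates fixed at their realized values, coefficient vector $\beta^{j,H}$ and error variance $\sigma^2$. It also makes the two components independent, and it gives $\Pi e$ exactly the distribution above. It gives $\omega'e$ variance $\sigma^2$ and, by (7.3) and (7.5), mean

$$-b\|x_j\|+\sigma^2\theta\sum_{l\in H}\gamma_l=-\sigma^2\theta_0\|x_j\|+O(1/L).$$

Now $0\le\sigma_0^2-\sigma^2\le h\theta^2=O(L/\sqrt n)$ and $\theta_0\|x_j\|=O_p(L)$. The two normal laws of $\omega'e$ therefore have total variation distance $o_p(1)$. Integrate over the covariates and $H$, average over $j$, and use (7.4). This gives the required mixture. □

*Proof of Theorem 2.* We use the following case of Finner's (1992) generalized Hölder inequality, which is the Loomis-Whitney inequality for product measures. If $\mathcal D_1,\dots,\mathcal D_K$ are independent and each event $E_f$ is determined by the variables other than $\mathcal D_f$, then $P(\bigcap_fE_f)\le\prod_fP(E_f)^{1/(K-1)}$.

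Put $\pi_{fS}=P(\psi_f=S)$. For $S\in\mathcal W$ it follows that

$$P(\psi_1=\dots=\psi_K=S)\le\prod_f\pi_{fS}^{1/(K-1)}\le\alpha^{1/(K-1)}\prod_f\pi_{fS}^{1/K}\le\alpha^{1/(K-1)}\frac1K\sum_f\pi_{fS}.$$

Sum over $S\in\mathcal W$ and use $\sum_S\pi_{fS}\le1$. □

**Lemma 2.** *Assume (A1)-(A2) and $s>s_*$. For all sufficiently small fixed $\eta>0$:*

*(a) $P(S(\beta)\text{ passes})\to1$ uniformly on $\mathcal G(s)$.*

*(b) If $s>\sqrt q$, then $P(S\text{ passes})\to0$ uniformly over $\mathcal F(s)$ and nonrandom $S\not\supseteq S(\beta)$.*

*(c) $P(S\text{ passes})\to0$ uniformly over $\mathcal F(s)$ and nonrandom $S\not\subseteq S(\beta)$.*

*Proof.* Let $g_\eta$ be defined by (3.1) with $q$ replaced by $(\sqrt q+3\eta)^2$. By compactness, $g_\eta(s)\downarrow g(s)$ as $\eta\downarrow0$. Take $\eta$ so small that

$$s>\sqrt\kappa+\eta+\tau g_\eta(s)\ \text{ if }\tau<\infty,\qquad s>\max(\sqrt\kappa,d)+3\eta\ \text{ if }\tau=\infty.\tag{7.6}$$

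If $s>\sqrt q$, require also $s>\sqrt q+\eta$.

*Part (a).* Let $S=S(\beta)$. Condition (C1) holds with probability tending to one by (7.1) and because $\|\hat e\|^2\sim\chi^2_{n-|S|}$. In particular, $\|\hat e\|^2/n$ and the diagonal entries of $(X_S'X_S/n)^{-1}$ are at most $1+2\delta$ with probability tending to one. Conditioning on $X_S$, we see that (C3) fails with probability at most $2kn^{-(\sqrt\kappa+\eta)^2+o(1)}+o(1)\to0$.

Now condition on $(X_S,\epsilon)$ satisfying those bounds. Each $Lz_l$ and $Lu_{jl}$ is centered normal with variance at most $1+2\delta$. Union bounds give (C2) and, since $q+\kappa<2q$, the first part of (C4).

For fixed $j$ the pairs $(z_l,u_{jl})$ are independent over $l$. Their two coordinates are independent because $X_S'\hat e=0$. Each pair therefore has length above $\sqrt q+\eta$ with probability at most $n^{-(\sqrt q+\eta)^2+o(1)}$. The second part of (C4) fails with probability at most

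$$k\big(p\,n^{-(\sqrt q+\eta)^2+o(1)}\big)^D\le n^{\kappa-2\eta\sqrt qD+o(1)}\to0.$$

*Parts (b) and (c).* Condition on $X$. If either claim fails, then along a subsequence there are nonrandom $X$, $\beta\in\Theta(s)$, $\sigma$ and a wrong model $S$ of the stated kind that passes with probability bounded away from zero. The requirements that involve only $X$ must then hold. These are the eigenvalue bounds in (C1) and $|u_{jl}|\le\sqrt{2q}$.

Let $H=S(\beta)\setminus S$, $h=|H|$ and $m=\sqrt n\beta_H/L$, so that $|m_l|\ge s$ for $l\in H$. Let $M_S$ be the projection on the orthogonal complement of the columns of $X_S$, and put $Q=X_H'M_SX_H/n$. Since $Q^{-1}$ is a principal submatrix of the inverse scaled Gram matrix of $S\cup H$, the eigenvalues of $Q$ lie in $[1-\delta,1+\delta]$. With $\bar m=Qm$,

$$z_H=\bar m+\sigma V/L,\qquad V\sim N(0,Q).\tag{7.7}$$

The variable $\|\hat e\|^2/\sigma^2$ is noncentral chi-square. Its variance divided by its squared mean is at most $4/(n-|S|)$. So (C1) forces

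$$E\|\hat e\|^2/n=\sigma^2(1-|S|/n)+L^2m'Qm/n\to1.$$

Thus $\sigma$ is bounded. Applying (C2) to the largest coordinate of $\bar m$ in absolute value gives $\|\bar m\|_\infty\le\sqrt q+\eta+o(1)$. Hence $\|m\|^2=O(h)$ and $L^2m'Qm/n\to0$. In summary,

$$\sigma\to1,\qquad\|\bar m\|_\infty\le\sqrt q+\eta+o(1),\qquad\|m-\bar m\|\le\delta\|m\|=O(\delta\sqrt h).\tag{7.8}$$

In case (b) we have $h\ge1$, so $\|\bar m\|_\infty\ge\|\bar m\|/\sqrt h\ge(1-\delta)s$. This contradicts (7.8) and proves (b).

In case (c), fix $j\in S\setminus S(\beta)$. The variable $\sqrt n\hat\beta_j^S/L$ is normal with variance $O(L^{-2})$ and mean

$$B=\frac L{\sqrt n}\sum_{l\in H}u_{jl}m_l .$$

So (C3) forces

$$|B|\ge s-\sqrt\kappa-\eta-o(1).\tag{7.9}$$

To bound $B$ from above, define

$$H_1=\Big\{l\in H:\big(|\bar m_l|+\sqrt{1/2}\big)^2+u_{jl}^2>(\sqrt q+2\eta)^2\Big\},\qquad H_2=\{l\in H:|m_l-\bar m_l|>\eta\}.$$

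By (7.8), $|H_2|=O(\delta^2h)$. We claim that $|H_1|\le\sqrt n/L^2$ eventually. Otherwise, along a further subsequence, $H_1$ contains $D$ disjoint groups of size $\lfloor\sqrt n/(DL^2)\rfloor=n^{1/2+o(1)}$.

Represent $V$ as $\sqrt{1-\delta}\,V^{(1)}+V^{(2)}$, where $V^{(1)}\sim N(0,I_h)$ and $V^{(2)}\sim N(0,Q-(1-\delta)I_h)$ are independent. In each group pick the index that maximizes $\operatorname{sign}(\bar m_l)V_l^{(1)}$, with $\operatorname{sign}(0)=1$. The maximum is $(\sqrt{1/2}+o_p(1))L$. At that index $V^{(2)}_l=o_p(1)$, by independence. By (7.7), each group thus contains an $l$ with

$$|z_l|\ge|\bar m_l|+\sqrt{1/2}-o_p(1).$$

These $D$ indices violate (C4) with probability tending to one. This contradiction proves the claim.

For $l\in H\setminus(H_1\cup H_2)$ the triangle inequality gives

$$\big(|m_l|+\sqrt{1/2}\big)^2+u_{jl}^2\le(\sqrt q+3\eta)^2,\tag{7.10}$$

and hence $|u_{jl}m_l|\le g_\eta(s)$. For the other indices,

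$$\sum_{l\in H_1\cup H_2}|m_l|\le(|H_1|+|H_2|)\|\bar m\|_\infty+\sqrt h\,\|m-\bar m\|=O(\sqrt n/L^2+\delta h).$$

Since the $u_{jl}$ are bounded,

$$|B|\le\frac{hL}{\sqrt n}\big(g_\eta(s)+O(\delta)\big)+O(1/L).$$

If $\tau<\infty$, then $h\le k$ yields $|B|\le\tau g_\eta(s)+o(1)$. If $\tau=\infty$, then $|m_l|\ge s>d+3\eta$ makes (7.10) impossible. Thus $H=H_1\cup H_2$, so $h=O(\sqrt n/L^2)$ and $B\to0$. In either case (7.6) and (7.9) give a contradiction. □

*Proof of Theorem 3.* A sample that omits one fold has $n'=(1-1/K+o(1))n$ within observations. Relative to $n'$, (A1)-(A2) hold with the same $q$ and $\kappa$, and with $\tau_K=\tau\sqrt{K/(K-1)}$. For large $N$ the nonzero coefficients are at least $s_K\sqrt{2\log n'/n'}$ in absolute value. By continuity of $g$, for large $K$ the number $s_K$ exceeds the value of $s_*$ corresponding to $\tau_K$. If $s>\sqrt q$, we may also assume $s_K>\sqrt q$. Lemma 2 therefore applies to each of the $K$ samples.

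Let $\psi_f$ be the output of the base on sample $f$ if that output passes, and a failure symbol otherwise. For every nonrandom $S$,

$$P(\psi_f=S)\le P(S\text{ passes on sample }f).$$

Theorem 2 with $\mathcal W=\{S:S\not\subseteq S(\beta)\}$ and Lemma 2(c) give (i). Taking $\mathcal W=\{S:S\ne S(\beta)\}$ and using also Lemma 2(b) gives (ii). Part (iii) follows from Lemma 2(a) and a union bound over the $K$ samples. □

*Proof of Corollary 1.* Nonexistence follows from Proposition 1 and Theorem 1. For existence, take $K$ so large that Theorem 3 applies and $s_K>s_{RE}$. Use the selector of Proposition 1 for strength $s_K$ as the base. Uniformly on $\mathcal R(s)$, with probability tending to one, all $K$ runs return $S(\beta)$ and it is certified.

Report the certified model if there is one. Otherwise report the empty set in case (i) and the set of all variables in case (ii). Parts (i) and (ii) of Theorem 3 give the respective guarantees on $\mathcal F(s)$. □

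## References

Armstrong, T. B., P. Kline, and L. Sun (2025). Adapting to misspecification. *Econometrica 93*.

Belloni, A., V. Chernozhukov, C. Hansen, and D. Kozbur (2016). Inference in high-dimensional panel models with an application to gun control. *Journal of Business and Economic Statistics 34*, 590–605.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics 24*, 295–300.

Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *Annals of Statistics 46*, 1837–1875.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics 45*, 615–646.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, 317–366.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics 32*, 962–994.

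Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability 20*, 1893–1901.

Genovese, C. R., J. Jin, and L. Wasserman (2009). Revisiting marginal regression. arXiv:0911.4080.

Guggenberger, P. (2010). The impact of a Hausman pretest on the size of a hypothesis test: The panel data case. *Journal of Econometrics 156*, 337–343.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica 46*, 1251–1271.

*Honest confidence balls with auxiliary data* (2026). arXiv:2612.13856.

Huang, J., J. L. Horowitz, and S. Ma (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Annals of Statistics 36*, 587–613.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics 6*, 47–69.

Kock, A. B. (2013). Oracle efficient variable selection in random and fixed effects panel data models. *Econometric Theory 29*, 115–152. Statements here refer to the version of August 31, 2011.

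Meinshausen, N. and P. Bühlmann (2010). Stability selection. *Journal of the Royal Statistical Society, Series B 72*, 417–473.

Ndaoud, M. and A. B. Tsybakov (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory 66*, 2517–2532.

Van Steen, K., et al. (2005). Genomic screening and replication using the same data set in family-based association testing. *Nature Genetics 37*, 683–691.
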